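\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathcal{T}}

\title{A Short Proof of Belief-Threshold Optimality for Status Update over a Gilbert-Elliott Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the scheduling of periodically generated status updates over a positively correlated Gilbert-Elliott channel that is observed only through ACK/NACK feedback. Yao, Bedewy and Shroff showed that the long-run average of the \emph{age of information} (AoI) plus a nonnegative charge per transmission is minimized by a stationary deterministic policy of threshold type in the belief on the channel. We give a short proof of this theorem. It rests on two comparisons: (i) an extra transmission costs at most its charge, and (ii) where suspension is optimal, the affine cost of waiting until the next transmission separates the two action values at all smaller beliefs. The proof uses no value iteration, no concavity or monotonicity of the value function, no bounds on relative values, and no unichain assumption. When the bad channel state is not absorbing, it also gives an explicit AoI from which an optimal policy always transmits, and shows that one initial randomization between two threshold policies is optimal under an average energy constraint.
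\end{abstract}

\section{Introduction}

A sensor that reports to a remote destination spends energy to keep the destination's information fresh. Freshness is measured by the \emph{age of information} (AoI), the age of the newest update delivered so far. Over a channel with memory, a transmission also has a second use, since its outcome helps to predict the channel.

Yao, Bedewy and Shroff \cite{yao} studied this tradeoff for the Gilbert-Elliott channel \cite{gilbert} as a partially observable Markov decision process (POMDP). Their main theorem states that, for each price of energy, some average cost optimal policy transmits exactly when the belief that the channel is good reaches a threshold. The difficulty is that the discounted value of transmitting is affine in the belief and that of suspending is concave, which still allows two crossings. In \cite{yao}, the second crossing is excluded by carrying four properties jointly through value iteration: monotonicity in AoI, monotonicity in belief, a three-point inequality, and the threshold property. The average cost is then reached by verifying the conditions of Sennott \cite{sennott89} with first passage estimates.

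Later works take a similar route. In \cite{dutta}, the authors establish an analogous list of four properties for discounted remote estimation. In \cite{wang}, the authors treat updates generated at will, using value iteration, concavity and bounds on the relative value function. In contrast, the only induction hypothesis in our structural argument is the threshold property itself. Our contributions are as follows, for a positively correlated channel whose bad state is not absorbing.

\begin{itemize}
\item We bound the cost of an extra transmission by comparing two schedulers on one channel realization (Lemma~\ref{lem:extra}). We then obtain the discounted threshold property by a backward induction on AoI, in which two affine functions are compared at two points (Lemma~\ref{lem:threshold}).
\item The same bound forces transmission from an explicit AoI onward, for all discount factors in $[1/2,1)$. Only finitely many policies remain, so the average cost theorem of \cite{yao} follows by the pigeonhole principle (Theorem~\ref{thm:main}). This finiteness also solves the energy-constrained problem (Corollary~\ref{cor:mix}).
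\end{itemize}
The degenerate case of an absorbing bad state is included in Theorem~\ref{thm:main} and is handled separately.

Several ingredients are borrowed. The model, the theorem, and the plan of solving the discounted problem first are from \cite{yao}. So is the use of belief $0$ as a point of comparison, and our inequality \eqref{eq:zero} plays the role of the three-point inequality there. That a fixed plan has a cost affine in the belief goes back to \cite{smallwood}, and policies are evaluated through the waiting time to the next observation in \cite{liu}. The pigeonhole step is that of Blackwell \cite{blackwell}, and mixing two Lagrangian-optimal policies is classical \cite{beutler}. In \cite{avrachenkov}, thresholds in elapsed time for a different POMDP are also bounded uniformly before the discount is removed.

Section~\ref{sec:model} describes the system, and Section~\ref{sec:form} sets up the optimization problems. Section~\ref{sec:structure} states and proves the results, with the proofs of the three lemmas given in the appendices.

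\section{System Model}
\label{sec:model}

We use the model of \cite{yao} without channel sensing. Slots $t=1,2,\dots$ are grouped into frames of $K\ge1$ slots, and $k_t\in\{1,\dots,K\}$ is the position of slot $t$ in its frame. Each frame begins with a new update, which replaces the previous one.

\subsection{Channel Model}
The channel state $h_t\in\{0,1\}$ is a Markov chain, unaffected by the scheduler, with known probabilities $p_{i1}=\mathbb{P}(h_{t+1}=1\mid h_t=i)$. A transmission in slot $t$ succeeds if and only if $h_t=1$. As in \cite{yao}, the channel is positively correlated:
\[
0\le p_{01}\le p_{11}\le 1 .
\]

\subsection{Transmission Scheduler and Feedback}
In slot $t$ the scheduler transmits ($u_t=1$) or suspends ($u_t=0$). A transmission uses one unit of energy, and its ACK/NACK reveals $h_t$. A suspension reveals nothing. A \emph{policy} chooses $u_t$, possibly at random, from the initial state and the past actions and feedback. It is \emph{admissible} if it never transmits an update that has already been delivered.

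\subsection{Age of Information}
The AoI $\Delta_t\ge1$ evolves as
\begin{equation}
\Delta_{t+1}=\begin{cases}k_t&\text{if }u_t=h_t=1,\\ \Delta_t+1&\text{otherwise.}\end{cases}
\label{eq:age}
\end{equation}
Since updates are generated at frame boundaries, $k_t=k(\Delta_t)$, where
\[
k(\Delta)\triangleq 1+(\Delta\bmod K)\le\min\{K,\Delta+1\}.
\]
We therefore omit the slot position from the state. The current update has been delivered exactly when $\Delta<K$, and in that case $k(\Delta)=\Delta+1$.

\section{Constrained POMDP Formulation and Lagrangian Relaxation}
\label{sec:form}

\subsection{Constrained POMDP Formulation}
The belief $\omega_t$ is the conditional probability that $h_t=1$ given the history. The pair $\mathbf{s}_t=(\Delta_t,\omega_t)$ is a sufficient statistic \cite{smallwood}, which gives the following belief MDP.

\textbf{Transitions:} Let
\[
\T(\omega)\triangleq p_{01}+(p_{11}-p_{01})\,\omega .
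\]
This map is affine and nondecreasing, and it sends $[0,1]$ into $[p_{01},p_{11}]$. Suspension moves $(\Delta,\omega)$ to $(\Delta+1,\T(\omega))$. Transmission moves it to $(k(\Delta),p_{11})$ with probability $\omega$, and to $(\Delta+1,p_{01})$ otherwise.

\textbf{States:} As in \cite{yao}, the state space is $\mathcal{S}\triangleq\{(\Delta,\omega):\Delta\ge1,\ \omega\in\Omega_\Delta\}$, where
\[
\Omega_\Delta\triangleq\{\T^m(p_{01}),\,\T^m(p_{11}):0\le m<\Delta\}.
\]
The set $\mathcal{S}$ is closed under the transitions, and each $\Omega_\Delta$ is a finite subset of $[p_{01},p_{11}]$.

\textbf{Costs:} For a given initial state, let $\bar A(\pi)$ and $\bar E(\pi)$ be the upper limits, as $T\to\infty$, of $\frac1T\sum_{t=1}^T\mathbb{E}_\pi[\Delta_t]$ and $\frac1T\sum_{t=1}^T\mathbb{E}_\pi[u_t]$. Let $E_{\max}\in(0,1]$.

\textit{Problem 1 (Constrained average AoI):} Minimize $\bar A(\pi)$ over admissible $\pi$ with $\bar E(\pi)\le E_{\max}$.

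\subsection{Lagrange Formulation}
For a multiplier $\lambda\ge0$, define
\[
\bar L(\pi;\lambda)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb{E}_\pi[\Delta_t+\lambda u_t].
\]

\textit{Problem 2 (Unconstrained average cost):} Minimize $\bar L(\pi;\lambda)$ over admissible $\pi$.

\section{Structure of the Optimal Policy}
\label{sec:structure}

\subsection{Main Results}
The first assertion below is Theorem~1 of \cite{yao}. A threshold of $+\infty$ means that the policy never transmits at that AoI.

\begin{theorem}
\label{thm:main}
Let $0\le p_{01}\le p_{11}\le1$ and $\lambda\ge0$. Problem~2 is solved, from every initial state in $\mathcal{S}$, by one stationary deterministic policy $\pi^\star_\lambda$ of the form
\begin{equation}
\pi^\star_\lambda(\Delta,\omega)=\begin{cases}0&\text{if }\omega<\omega^\star(\Delta;\lambda),\\ 1&\text{if }\omega\ge\omega^\star(\Delta;\lambda).\end{cases}
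\label{eq:threshold}
\end{equation}
If $p_{01}>0$, this policy can be chosen to transmit at every state of $\mathcal{S}$ with AoI at least
\begin{equation}
N\triangleq K+\lceil 2\lambda/p_{01}\rceil ,
\label{eq:N}
\end{equation}
and then $\bar A(\pi^\star_\lambda)$ and $\bar E(\pi^\star_\lambda)$ are finite limits.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The theorem also yields the mixture result of \cite{yao}. By a mixture we mean that one coin toss at the start selects the policy to be used forever.

\begin{corollary}
\label{cor:mix}
Let $0<p_{01}\le p_{11}\le 1$ and fix an initial state in $\mathcal{S}$. Problem~1 is solved by a mixture of at most two of the threshold policies $\pi^\star_\lambda$.
\end{corollary}
\begin{proof}
Write $A_\lambda=\bar A(\pi^\star_\lambda)$ and $E_\lambda=\bar E(\pi^\star_\lambda)$. By Theorem~\ref{thm:main}, every admissible $\pi$ satisfies
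\begin{equation}
A_\lambda+\lambda E_\lambda\le\bar A(\pi)+\lambda\bar E(\pi).
\label{eq:lag}
\end{equation}
If $E_0\le E_{\max}$, then $\pi^\star_0$ solves Problem~1. Suppose that $E_0>E_{\max}$.

Consider transmitting in the first slot of every $m$-th frame, where $1/(mK)<E_{\max}$. Each attempt succeeds with conditional probability at least $p_{01}$, so the average AoI is finite. Using this policy in \eqref{eq:lag} shows that $E_\Lambda\le E_{\max}$ for some large $\Lambda$.

Since $[0,\Lambda]$ is connected, some $\lambda^\star$ in it is a limit both of multipliers with $E_\lambda>E_{\max}$ and of multipliers with $E_\lambda\le E_{\max}$. By \eqref{eq:N}, only finitely many policies $\pi^\star_\lambda$ occur for $\lambda\in[0,\Lambda]$. We may thus take the policy to be constant along each of the two sequences, say $\pi^1$ and $\pi^2$. Letting $\lambda\to\lambda^\star$ in \eqref{eq:lag} shows that both minimize $\bar A+\lambda^\star\bar E$.

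Their averages are limits, so $\bar A$ and $\bar E$ are affine in the mixing probability. Choose the mixture $\pi^\star$ with $\bar E(\pi^\star)=E_{\max}$. For every feasible $\pi$,
\[
\bar A(\pi^\star)+\lambda^\star E_{\max}\le\bar A(\pi)+\lambda^\star\bar E(\pi)\le\bar A(\pi)+\lambda^\star E_{\max}.
\]
Hence $\pi^\star$ is optimal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}
We first solve the discounted problem and then pass to the average cost. We assume $p_{01}>0$ until the last paragraph of this section. The following textbook facts are used.

\begin{proposition}[{\cite[Ch.~4 and Appendices]{sennott99}}]
\label{prop:std}
(a) In a discounted MDP with countably many states, finitely many actions and nonnegative costs, the optimal value satisfies the Bellman equation. Every stationary policy that attains the minimum in this equation is optimal.

(b) For every sequence $c_t\ge0$,
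\[
\limsup_{\beta\uparrow1}\,(1-\beta)\sum_{t\ge1}\beta^{t-1}c_t\le\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tc_t .
\]
If the averages on the right have a finite limit, the expression on the left converges to the same limit.

(c) For every Markov chain on a countable set and every state $\mathbf{s}$, the frequency $\frac1T\sum_{t=1}^T\mathbb{P}(\mathbf{s}_t=\mathbf{s})$ converges as $T\to\infty$.
\end{proposition}

\emph{Step (1): Discounted cost.}
We allow any initial belief in $[0,1]$. We also allow transmission in every slot, with the AoI still given by \eqref{eq:age}. The optimal policy found below will turn out to be admissible. Fix $\beta\in[1/2,1)$.

\textit{Problem 3 (Discounted cost):} Minimize, over all $\pi$,
\[
L^\beta(\pi)\triangleq\sum_{t\ge1}\beta^{t-1}\mathbb{E}_\pi[\Delta_t+\lambda u_t].
\]

Let $V(\Delta,\omega)$ be the optimal value. It is finite, because the AoI grows at most linearly. Each initial state leads to only countably many states, so Proposition~\ref{prop:std}(a) gives $V=\min\{Q_0,Q_1\}$, where
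\begin{align}
Q_0(\Delta,\omega)&=\Delta+\beta V(\Delta+1,\T(\omega)),\label{eq:Q0}\\
Q_1(\Delta,\omega)&=\Delta+\lambda+\beta\omega V(k(\Delta),p_{11})\notag\\
&\qquad+\beta(1-\omega)V(\Delta+1,p_{01}).\label{eq:Q1}
\end{align}
Here $Q_u$ is the least cost of a policy whose first action is $u$. Note that $Q_1$ is affine in $\omega$. Let $d_\beta$ be the optimal policy that transmits if and only if $Q_1<Q_0$.

\begin{lemma}
\label{lem:extra}
For all $\Delta\ge1$ and $\omega\in[0,1]$,
\[
Q_1(\Delta,\omega)\le Q_0(\Delta,\omega)+\lambda-\beta\omega\big(\Delta+1-k(\Delta)\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:extra}.
\end{proof}

The subtracted term is nonnegative. It exceeds $\lambda$ when $\Delta\ge N$ and $\omega\ge p_{01}$, because then $\Delta+1-k(\Delta)>2\lambda/p_{01}$ and $\beta\omega\ge p_{01}/2$. Therefore
\begin{align}
&Q_1\le V+\lambda\quad\text{at every state},\label{eq:free}\\
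&d_\beta(\Delta,\omega)=1\quad\text{if }\Delta\ge N\text{ and }\omega\ge p_{01}.\label{eq:old}
\end{align}
These two facts imply the threshold property.

\begin{lemma}
\label{lem:threshold}
Let $p_{01}\le y\le x\le1$. If $d_\beta(\Delta,x)=0$, then $d_\beta(\Delta,y)=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

If $\Delta<K$, then $k(\Delta)=\Delta+1$, so \eqref{eq:Q0} and \eqref{eq:Q1} give
\begin{equation}
Q_1(\Delta,1)=Q_0(\Delta,1)+\lambda .
\label{eq:fresh}
\end{equation}
Thus $d_\beta$ suspends at $(\Delta,1)$ and, by Lemma~\ref{lem:threshold}, at every belief in $\Omega_\Delta$. Hence $d_\beta$ is admissible on $\mathcal{S}$. By the same lemma it has the form \eqref{eq:threshold} on $\mathcal{S}$. The threshold is the least element of $\Omega_\Delta$ at which it transmits, or $+\infty$ if there is none.

\emph{Step (2): Average cost.}
The number $N$ does not depend on $\beta$, and $\mathcal{S}$ has finitely many states with $\Delta<N$. By \eqref{eq:old}, the policies $d_\beta$ have only finitely many restrictions to $\mathcal{S}$. One of them therefore occurs along a sequence $\beta_i\uparrow1$. Call it $\pi^\star_\lambda$.

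\begin{lemma}
\label{lem:limit}
Suppose that a stationary deterministic policy on $\mathcal{S}$ transmits whenever $\Delta\ge N$. From every initial state, the time averages of $\mathbb{E}[\Delta_t]$ and $\mathbb{E}[u_t]$ have finite limits.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

For any initial state in $\mathcal{S}$ and any policy $\pi$, admissible or not, Lemma~\ref{lem:limit} and Proposition~\ref{prop:std}(b) give
\begin{align*}
\bar L(\pi^\star_\lambda;\lambda)&=\lim_{i\to\infty}(1-\beta_i)L^{\beta_i}(\pi^\star_\lambda)\\
&\le\limsup_{i\to\infty}\,(1-\beta_i)L^{\beta_i}(\pi)\le\bar L(\pi;\lambda).
\end{align*}
This proves the theorem for $p_{01}>0$.

Finally, let $p_{01}=0$. If $p_{11}<1$ or the initial belief is $0$, the channel is almost surely bad from some slot onward. Every policy then has infinite average cost, so every policy is optimal. In the remaining case, $p_{11}=1$, $\Omega_\Delta=\{0,1\}$, and the belief stays at $1$. Lemma~\ref{lem:extra} and \eqref{eq:fresh} do not use $p_{01}>0$. They show that, at belief $1$, $d_\beta$ transmits for $\Delta\ge K+\lceil2\lambda\rceil$ and suspends for $\Delta<K$. Step (2) applies to the states with belief $1$, with $1$ in place of the lower bound $p_{01}$ on the success probability. Letting the resulting policy suspend at belief $0$ gives the form \eqref{eq:threshold}. \qed

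\section{Conclusion}
We gave a short proof that a belief-threshold policy minimizes the average of AoI plus energy cost over a positively correlated Gilbert-Elliott channel with ACK/NACK feedback. When the bad state is not absorbing, a single bound on the cost of an extra transmission drives the whole argument. It starts the backward induction, supplies the inequality needed in the induction step, and leaves only finitely many candidates for the average cost problem.

\appendices

\section{Proof of Lemma \ref{lem:extra}}
\label{app:extra}
Run two schedulers from $(\Delta,\omega)$ on the same channel realization. Scheduler A suspends in slot $1$ and then acts optimally, so its expected cost is $Q_0(\Delta,\omega)$. Scheduler B transmits in slot $1$, ignores that feedback, and from slot $2$ on takes the actions of A. It can do so because it makes every transmission that A makes, and so receives all the feedback that A uses. Its expected cost is at least $Q_1(\Delta,\omega)$.

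Scheduler B pays an extra $\lambda$ in slot $1$. In slot $2$, its AoI is smaller than that of A by $\Delta+1-k(\Delta)\ge0$ if $h_1=1$, which has probability $\omega$, and is the same otherwise. In each later slot, the two ages either both increase by one or are reset to the same value. Hence the AoI of B never exceeds that of A. Taking expected discounted costs proves the lemma. \qed

\section{Proof of Lemma \ref{lem:threshold}}
\label{app:threshold}
We use backward induction on $\Delta$. For $\Delta\ge N$ the claim is vacuous by \eqref{eq:old}. Let $\Delta<N$, assume the claim at all larger ages, and suppose that $d_\beta(\Delta,x)=0$.

Starting from $(\Delta,x)$, the policy $d_\beta$ suspends for some $n\ge1$ slots and then transmits. By \eqref{eq:old}, $n$ is finite. Put $c=\sum_{j=0}^{n-1}\beta^j(\Delta+j)$ and
\[
F(z)\triangleq c+\beta^nQ_1\big(\Delta+n,\T^n(z)\big),\qquad z\in[0,1].
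\]
This is the cost, from $(\Delta,z)$, of suspending for $n$ slots, transmitting, and then acting optimally. Thus $F$ is affine and $F\ge Q_0(\Delta,\cdot)$. We compare $F$ with $Q_1(\Delta,\cdot)$ at the two ends of $[0,x]$.

\emph{At $z=x$:} The plan is the one that $d_\beta$ follows, so
\begin{equation}
F(x)=V(\Delta,x)\le Q_1(\Delta,x).
\label{eq:x}
\end{equation}

\emph{At $z=0$:} For $1\le j<n$, we have $p_{01}\le\T^j(0)\le\T^j(x)$ and $d_\beta(\Delta+j,\T^j(x))=0$. By the induction hypothesis, $d_\beta$ also suspends at $(\Delta+j,\T^j(0))$. Iterating \eqref{eq:Q0} therefore gives
\[
Q_0(\Delta,0)=c+\beta^nV\big(\Delta+n,\T^n(0)\big).
\]
Applying \eqref{eq:free} at the state $(\Delta+n,\T^n(0))$, we obtain
\begin{equation}
F(0)\le Q_0(\Delta,0)+\beta^n\lambda\le Q_0(\Delta,0)+\lambda=Q_1(\Delta,0).
\label{eq:zero}
\end{equation}
The last equality follows from \eqref{eq:Q0}, \eqref{eq:Q1} and $\T(0)=p_{01}$.

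Both $F$ and $Q_1(\Delta,\cdot)$ are affine, so \eqref{eq:x} and \eqref{eq:zero} yield
\[
Q_0(\Delta,y)\le F(y)\le Q_1(\Delta,y)\qquad\text{for }0\le y\le x .
\]
Hence $d_\beta(\Delta,y)=0$. \qed

\section{Proof of Lemma \ref{lem:limit}}
\label{app:limit}
Let $M=\max\{N,\Delta_1\}$. For $a\ge M$, the age $a+1$ is not the initial age, and it can be entered only by a failed transmission at age $a$. Such a transmission fails with probability at most $1-p_{01}$. By induction on $a$,
\[
\mathbb{P}(\Delta_t=a)\le(1-p_{01})^{a-M}\qquad\text{for all }t\ge 1,\ a\ge M .
\]
Split the time average of $\mathbb{E}[\Delta_t]$, or of $\mathbb{E}[u_t]$, according to the age $a$. The part belonging to age $a$ converges by Proposition~\ref{prop:std}(c), since $\Omega_a$ is finite. For $a\ge M$, this part is at most $a(1-p_{01})^{a-M}$, which is summable in $a$. Dominated convergence completes the proof. \qed

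\end{document}
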